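\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Limits of Adaptive Momentum and Restart\\ for Accelerated Gradient Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document} \maketitle

\begin{abstract}
An adaptive restart scheme chooses the momentum of Nesterov's method from what
it observes. We ask how fast the best possible scheme of this kind can be.
On $L$-smooth, strongly convex functions with large condition number $\kappa$,
in unrestricted dimension, optimal first-order methods reduce the squared error
like $\exp(-ck/\sqrt\kappa)$ with $c=2$. We construct a function on which no
sequence of momentum parameters in $[0,1]$, with step sizes at most $1/L$, does
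better than $c=\sqrt2+o(1)$. This holds even if the sequence is chosen with
complete knowledge of the function. A constant momentum is known to achieve
$c=\sqrt 2$, so the bound is sharp. For rules that use the step size $1/L$ and
only restart the usual momentum schedule, we prove that $c\le1.33$ for all
sufficiently large $\kappa$. Hence no restart test can match, in the worst case,
the value $c=4/3$ of the classical constant momentum.
\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient scheme \cite{nes83,nesbook} adds a multiple of
the previous step to each gradient step. The right multiple, or \emph{momentum},
depends on the condition number $\kappa$ of the objective, which is rarely
known. O'Donoghue and Cand\`es \cite{oc} proposed to let the momentum grow, and
to reset it when the function value rises or when the last step has a positive
inner product with the gradient. Their analysis of quadratics, and their
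experiments, indicate that these tests perform about as well as a momentum tuned
to $\kappa$.

Later work has mostly taken one test at a time. The gradient test gives linear
convergence on strongly convex functions \cite{bao24}, and a variant of it keeps
the $\mathcal O(1/k^2)$ bound in one dimension \cite{mpv}. On the other hand,
there are strongly convex functions on which it never fires \cite{bao26}. Other
rules come with guarantees that scale with $\sqrt\kappa$, up to logarithms; see,
{\it e.g.}, \cite{nes13,fq}. A bad example for one test says nothing about the
next, so these results leave open how much a better test could gain.

In this paper we bound all tests at once. We construct functions that are hard
for every sequence of decisions, however the decisions are reached. Since the
order $\sqrt\kappa\log(1/\epsilon)$ is attainable, the question is about the
constant in front of it. We find that constant exactly for rules that may choose
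any momentum in $[0,1]$ and any step size up to $1/L$. It is the constant of the
best fixed momentum, and it corresponds to $\sqrt2$ times as many iterations as
an optimal first-order method needs. We then show that rules which can only
restart are strictly slower. In the worst case they need more than $3/2$ times
as many iterations as an optimal method, and they fall behind the tuned scheme
that restarting is meant to imitate.

\paragraph{Smooth strongly convex minimization.}
Let $\F$ be the class of functions $f:\reals^n\to\reals$, for any $n$, such that
$\nabla f$ is $L$-Lipschitz and $f-(\mu/2)\|\cdot\|^2$ is convex. All norms are
Euclidean. We write $x^\star$ for the minimizer, $f^\star$ for the minimum and
$\kappa=L/\mu$. (In \cite{oc} strong convexity means the weaker condition of
quadratic growth; our lower bounds apply to that larger class as well.)

Given a method, which may depend on $\mu$ and $L$, let $E_k(\kappa)$ be the
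supremum of $\|x^k-x^\star\|^2/\|x^0-x^\star\|^2$ over $f\in\F$ and
$x^0\ne x^\star$. We call
\[
\liminf_{\kappa\to\infty}\ \liminf_{k\to\infty}\
\frac{\sqrt\kappa}{k}\log\frac1{E_k(\kappa)}
\]
the \emph{exponent} of the method. Measuring the error by $f(x^k)-f^\star$ gives
the same number. An exponent of $c$ corresponds to about
$(\sqrt\kappa/c)\log(1/\epsilon)$ iterations for accuracy $\epsilon$, so larger
is better.

\section{Momentum rules}

The schemes considered in \cite{oc} for smooth problems have the following form.
\begin{algorithm}[H]
\caption{Accelerated scheme with arbitrary momentum}
\label{a-mom}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\reals^n$, $x^{-1}=x^0$
\FOR{$k=0,1,\ldots$}
\STATE choose $\beta_k\in[0,1]$ and $t_k\in(0,1/L]$
\STATE $y^k=x^k+\beta_k(x^k-x^{k-1})$
\STATE $x^{k+1}=y^k-t_k\nabla f(y^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}
A \emph{momentum rule} is any way of making the choices in line 2. It may use
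past iterates, line searches within the stated ranges, or a complete description
of $f$.

\subsection{Constant momentum}
The classical choice is $t_k=1/L$ and
$\beta_k=\beta^\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The textbook bound
\cite{nesbook} shows that its exponent is at least $1$. Finer Lyapunov functions
raise this to $4/3$, and give $\sqrt2$ for a slightly smaller momentum
\cite{safavi,dsz}; see \cite{mtb} for the continuous-time analysis. The exact
worst-case rate for $\beta^\star$ was recently found by Pokutta and Stellato
\cite{ps}, and the constants of other fixed tunings are studied in \cite{pvt}.
We use the known guarantees in the following form, and include a short proof in
\S\ref{s-const}.

\begin{proposition}\label{p-const}
Let $c,\gamma>0$ satisfy $3c<2\gamma$, $c(\gamma-c)<1$ and $c(2c-\gamma)<1$. Take
$t_k=1/L$ and a constant momentum
$\beta=1-\gamma/\sqrt\kappa+\mathcal O(1/\kappa)$. There is a constant $C$ such
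that for all large $\kappa$, all $f\in\F$ and all $k$,
\[
f(x^k)-f^\star\le C\left(1-c/\sqrt\kappa\right)^k\left(f(x^0)-f^\star\right).
\]
\end{proposition}
For $\beta^\star$ we have $\gamma=2$, and any $c\in(1,4/3)$ is allowed. Any
$c<\sqrt2$ is allowed if $\gamma$ is slightly above $3c/2$. Letting $c$ increase
slowly enough with $\kappa$, we obtain a constant momentum $\beta(\kappa)$ with
exponent at least $\sqrt2$.

For general first-order methods the best exponent is $2$. The triple momentum
method \cite{tmm} attains it, and Drori and Taylor \cite{dt} proved that it cannot
be exceeded. To our knowledge this was the only limit known for all adaptive
rules, since examples built for one fixed tuning need not be hard for a rule that
reacts to them.

\subsection{Adaptive momentum}
Our first result closes the gap between $\sqrt2$ and $2$. It uses only one
property of Algorithm \ref{a-mom}. Since
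$x^{k+1}-x^k=\beta_k(x^k-x^{k-1})-t_k\nabla f(y^k)$, a gradient enters each
subsequent step with a coefficient of size at most $1/L$. Therefore
\begin{equation}\label{e-growth}
y^k=x^0-\frac1L\sum_{i<k}h_{ki}\nabla f(y^i),\qquad |h_{ki}|\le\alpha\,(k-i+1),
\end{equation}
with $\alpha=1$.

\begin{theorem}\label{t-mom}
Let $\kappa\ge625$, $N\ge1$ and $n=N+\lceil\kappa^{1/4}\rceil$. There are a function
$f\in\F$ on $\reals^n$ and a point $x^0\neq x^\star$ with the following property.
Let $1\le\alpha\le2$, and let $y^0,y^1,\ldots$ be any sequence of the form
(\ref{e-growth}). Then for every $k\le N$ and every
$x\in x^0+\mathrm{span}\{\nabla f(y^i):i<k\}$,
\[
\|x-x^\star\|^2\ge\frac14
\exp\left(-\sqrt{2\alpha}\,\bigl(1+5\kappa^{-1/4}\bigr)\frac k{\sqrt\kappa}\right)
\|x^0-x^\star\|^2 .
\]
In particular, the largest exponent of a momentum rule is exactly $\sqrt2$.
\end{theorem}

\paragraph{Interpretation.}
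The function is a staircase with one coordinate for each stair. The gradient
reveals a coordinate only after the previous one has moved a certain distance.
Each new coordinate starts at rest, so momentum gathered earlier is of no use in
moving it. The best a rule can do is to let it accelerate with no damping, and
(\ref{e-growth}) limits that acceleration. Thus the obstacle is not a lack of
information. A method with exponent $2$ cannot satisfy (\ref{e-growth}) with any
fixed $\alpha<2$, and the triple momentum method satisfies it with $\alpha=2$.

\section{Restart rules}

When $\mu$ is unknown, the usual momentum schedule is $b_0=0$ and
\begin{equation}\label{e-sched}
\theta_0=1,\qquad \theta_i^2=(1-\theta_i)\theta_{i-1}^2,\qquad
b_i=\frac{\theta_{i-1}(1-\theta_{i-1})}{\theta_{i-1}^2+\theta_i},\qquad i\ge1,
\end{equation}
where $\theta_i>0$. A \emph{restart rule} is a momentum rule with $t_k=1/L$ and
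$\beta_k=b_{k-r}$, where $r\le k$ is the most recent restart time. Time $0$ counts
as a restart, and the other restart times are arbitrary. We call the steps from
one restart to the next a \emph{run}.

Fixed restart and the function and gradient schemes of \cite{oc}, with step size
$1/L$, are restart rules. Variants that discard the step which triggered the test
produce the iterates of a restart rule with a delay, so the bound below covers
them too. The analysis of fixed restart in \cite{oc} gives an exponent of at least
$1/(e\sqrt2)\approx0.26$.

\begin{theorem}\label{t-res}
There is a $\kappa_0$ such that for all $\kappa\ge\kappa_0$ and $N\ge1$ there are a
function $f\in\F$, in dimension $2N+1+\lceil\kappa^{1/4}\rceil$, and a point
$x^0\ne x^\star$, for which every sequence of restart times gives
\[
\|x^k-x^\star\|^2\ge\frac18\exp\left(-1.33\,\frac k{\sqrt\kappa}\right)
\|x^0-x^\star\|^2,\qquad k\le N.
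\]
In particular, every restart rule has exponent at most $1.33$, which is less than
that of the constant momentum $\beta^\star$.
\end{theorem}

The function is the sum of the staircase and a quadratic, in separate variables.
On the staircase a restart stops coordinates that have only just begun to move,
and they must be accelerated again before the method can go on. This penalizes
frequent restarts. On the quadratic the logarithm of the error falls only
logarithmically with the length of a run, up to a negligible linear term. This
penalizes rare restarts. We do not claim that $1.33$ is sharp.

\section{Analysis}

By scaling we take $L=1$ and $\mu=q=1/\kappa$. We build the staircase and prove
Theorem \ref{t-mom} in \S\ref{s-stair} and \S\ref{s-time}. The two penalties are
measured in \S\ref{s-cost} and \S\ref{s-quad}, and combined in \S\ref{s-comb}.

\subsection{A staircase function}\label{s-stair}
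Functions that reveal one coordinate at a time go back to Nemirovski and Yudin
\cite{ny}. Like those of \cite{gn,dt}, ours is a smoothed maximum of simple
pieces. The usual argument charges one gradient for each new coordinate. Here the
stairs are long enough that a momentum rule spends about $\kappa^{1/4}$ steps on
each.

Put $\delta=q^{1/4}\le1/5$ and $\rho=1-\delta$. Define vectors in $\reals^n$ by
\[
w=(\rho,\rho^2,\ldots,\rho^n),\qquad
a^j=(w_1,\ldots,w_{j-1},\,w_j/\delta,\,0,\ldots,0)\quad(1\le j\le n),\qquad
a^{n+1}=w .
\]
Let $\ell_j(x)=(a^j-w)^T(w-x)$, and set
\[
F(x)=\frac q{1-q}\left(\frac12\|x-w\|^2+\max_{1\le j\le n+1}\ell_j(x)\right),
\qquad f(y)=\min_p\left(F(p)+\frac12\|p-y\|^2\right).
\]
The convex conjugate of $f$ is that of $F$ plus $\frac12\|\cdot\|^2$. It is
$1$-strongly convex and has a $(1/q)$-Lipschitz gradient, so
$f\in\mathcal F_{q,1}$. Since $\ell_{n+1}=0$ we have $F\ge0=F(w)$, and so
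$x^\star=w$. We start at $x^0=0$.

We say that stair $j$ is \emph{active} at $x$ if $\ell_j(x)$ attains the maximum.
Let $p(y)$ be the minimizer in the definition of $f$. Its optimality condition
reads
\begin{equation}\label{e-grad}
p(y)=(1-q)y+qa,\qquad \nabla f(y)=y-p(y)=q(y-a),
\end{equation}
where $a$ is a convex combination of the vectors $a^j$ of the stairs active at
$p(y)$. Note that $0\le a_i\le w_i/\delta$ for every $i$.

\begin{lemma}\label{l-order}
Let $d=w-x$ and $d_{n+1}=0$. If stair $m$ is active at $x$, then $d_j\le d_m$ for
all $j\le m$.
\end{lemma}
\begin{proof}
Put $s_i=\ell_i(x)-\ell_m(x)$, so that $s_i\le0$ and $s_m=0$. From the definition
of $a^i$ we have $s_i-s_{i+1}=(\rho^{i+1}/\delta)(d_i-d_{i+1})$ for $1\le i\le n$.
For $j<m$, summation by parts gives
\[
d_j-d_m=\delta\rho^{-j-1}s_j+\delta\sum_{j<i<m}(\rho^{-i-1}-\rho^{-i})s_i\le0 .
\qedhere
\]
\end{proof}

\begin{lemma}\label{l-gate}
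Let $0\le j<n$ and suppose that $y_i=0$ for all $i>j$. If a stair $m>j$ is active
at $p(y)$, then $m=j+1$. If also $j\ge1$, then $y_j\ge(\delta-q/\delta)w_j$.
\end{lemma}
\begin{proof}
There is nothing to prove if $m=1$. Otherwise let $p=p(y)$ and $d=w-p$. If $m\le n$
then $p_m=qa_m\ge0$, and if $m=n+1$ then $d_m=0$. In both cases
$d_m\le\rho w_{m-1}$. By Lemma \ref{l-order}, $d_{m-1}\le\rho w_{m-1}$, that is,
$p_{m-1}\ge\delta w_{m-1}$. Now (\ref{e-grad}) gives
$(1-q)y_{m-1}\ge(\delta-q/\delta)w_{m-1}>0$. Hence $m-1\le j$, and both claims
follow.
\end{proof}

\subsection{The time spent on each stair}\label{s-time}
Consider a sequence of the form (\ref{e-growth}). Let $S_k$ be the largest index of
a stair that is active at one of $p(y^0),\ldots,p(y^{k-1})$, with $S_0=0$. By
(\ref{e-grad}), Lemma \ref{l-gate} and induction on $k\le N$, the index $S_k$ grows
by at most one at each step, and $\nabla f(y^0),\ldots,\nabla f(y^{k-1})$ and $y^k$
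vanish beyond coordinate $S_k$. In particular $S_k\le N$, so $n-S_k\ge1/\delta$.
Every $x$ in the span of these gradients therefore satisfies
\begin{equation}\label{e-tail}
\frac{\|x-w\|^2}{\|w\|^2}\ge\rho^{2S_k}\left(1-\rho^{2(n-S_k)}\right)
\ge\frac12\rho^{2S_k}.
\end{equation}

Let $k(j)$ be the first $k$ for which stair $j$ is active at $p(y^k)$.

\begin{lemma}\label{l-time}
If $k(j+1)<N$, then
\[
k(j+1)-k(j)\ge\tau:=\frac1\delta\sqrt{\frac2{\alpha(1+\delta^2)}}-\frac32 .
\]
\end{lemma}
\begin{proof}
Let $l$ be the least integer with $|y_j^{k(j)+l}|\ge(\delta-q/\delta)w_j$. By Lemma
\ref{l-gate}, $1\le l\le k(j+1)-k(j)$. The $j$th entry of the gradient is zero before
step $k(j)$. By (\ref{e-grad}), its absolute value at steps $k(j),\ldots,k(j)+l-1$ is
at most $q(\delta+1/\delta)w_j$. So (\ref{e-growth}) gives
\[
\delta-\frac q\delta\le\frac{\alpha q(1+\delta^2)}\delta
\left(\frac{(l+1)(l+2)}2-1\right).
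\]
Since $\alpha\ge1$ and $q=\delta^4$, we obtain
$(l+3/2)^2\ge(l+1)(l+2)\ge2/(\alpha\delta^2(1+\delta^2))$.
\end{proof}

For $\alpha\le2$ we have
$\tau\ge\delta^{-1}\sqrt{2/\alpha}\,(1-\delta^2/2-3\delta/2)$. Also
$\log(1/\rho)\le\delta/(1-\delta)$, and for $\delta\le1/5$,
\[
(1-\delta)(1-\delta^2/2-3\delta/2)\ge1-5\delta/2\ge1/(1+5\delta).
\]
Thus $2\log(1/\rho)/\tau\le\sqrt{2\alpha q}\,(1+5\delta)$. By Lemma \ref{l-time}, at
most $1+l/\tau$ new stairs become active in $l$ consecutive steps. Hence, for
$k+l\le N$,
\begin{equation}\label{e-speed}
2\log(1/\rho)\,(S_{k+l}-S_k)\le2\log(1/\rho)+\sqrt{2\alpha}\,(1+5\delta)\,l\sqrt q .
\end{equation}
Inserting this in (\ref{e-tail}) and using $\rho^2/2\ge1/4$ proves the inequality
of Theorem \ref{t-mom}. With $\alpha=1$ and $k=N\to\infty$ it bounds the exponent of
every momentum rule by $\sqrt2$. Proposition \ref{p-const} shows that this value is
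attained.

\subsection{The cost of a restart}\label{s-cost}
We now run Algorithm \ref{a-mom} on the staircase with $t_k=1$, so that
$x^{k+1}=p(y^k)$. We compare it with a single mode of a quadratic, of the kind
analyzed in \cite{oc}. The mode has eigenvalue $\lambda\in(0,1)$, is released from
rest at time $k_0$, and uses the same momentum parameters:
\begin{equation}\label{e-mode}
z_{k_0-1}=z_{k_0}=1,\qquad
z_{k+1}=(1-\lambda)\left(z_k+\beta_k(z_k-z_{k-1})\right).
\end{equation}
Here $z_k-z_{k+1}=(1-\lambda)\beta_k(z_{k-1}-z_k)+\lambda z_k$. So while the mode is
positive it decreases, and its decrement grows by at most $\lambda$ at each step.
In particular,
\begin{equation}\label{e-fall}
z_{k_0+l}\ge1-\lambda\,l(l+1)/2\qquad\mbox{whenever the right side is positive.}
\end{equation}

\begin{lemma}\label{l-window}
Let $0\le k_0<k_1\le N$, $\lambda=q$ and $\zeta>0$. If $z_{k_0},\ldots,z_{k_1}$ are
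positive and $z_{k_1}>(1+\zeta)e^{-\zeta}$, then
$\delta(S_{k_1}-S_{k_0})\le\zeta+\delta$.
\end{lemma}
\begin{proof}
Put $j=S_{k_0}$ and $I(x)=\delta\rho^{-j-1}\sum_{i>j}x_i$. Then $I(a^i)=0$ for
$i\le j$, and summing a geometric series gives $I(a^i)=1$ for $j<i\le n$. Stair
$n+1$ is never active in the first $N$ steps. By (\ref{e-grad}), the numbers
$Z_k=1-I(x^k)$ therefore satisfy
\[
Z_{k_0-1}=Z_{k_0}=1,\qquad Z_{k+1}\ge(1-q)\left(Z_k+\beta_k(Z_k-Z_{k-1})\right).
\]
Let $W_k=Z_kz_{k-1}-Z_{k-1}z_k$. Then $W_{k_0}=0$, and $W_{k+1}\ge(1-q)\beta_kW_k$
while $z_k>0$. So $Z_k/z_k$ is nondecreasing, and $Z_k\ge z_k\ge z_{k_1}$ for
$k_0\le k\le k_1$.

Suppose that $m=S_{k_1}-j\ge1$, and let $k=k(j+m)+1$, so that $k_0<k\le k_1$. Stair
$j+m$ is active at $x^k=p(y^{k-1})$. Moreover $x^k_{j+m}\ge0$, because
$y^{k-1}_{j+m}=0$, and $x^k$ vanishes beyond coordinate $j+m$. By Lemma
\ref{l-order}, $x^k_i\ge w_i-w_{j+m}$ for $i\le j+m$. Hence
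\[
z_{k_1}\le Z_k\le\rho^m+m\delta\rho^{m-1}=\rho^{m-1}\left(1+(m-1)\delta\right)
\le\left(1+(m-1)\delta\right)e^{-(m-1)\delta}.
\]
Since $(1+s)e^{-s}$ decreases for $s\ge0$, we conclude that $(m-1)\delta<\zeta$.
\end{proof}

\paragraph{A mode during one run.}
A run of $k$ steps multiplies a mode by $R_k(\lambda)$, where
\[
R_{-1}=R_0=1,\qquad R_{i+1}=(1-\lambda)\left(R_i+b_i(R_i-R_{i-1})\right).
\]
From (\ref{e-sched}), $b_i=\theta_i(1/\theta_{i-1}-1)$ and
$1/\theta_i-1/\theta_{i-1}=\theta_{i-1}/(\theta_{i-1}+\theta_i)$. This difference lies
in $(1/2,1)$ and tends to $1/2$. It follows that
\begin{equation}\label{e-b}
0\le b_i<1,\qquad 1-b_i\le4/(i+2),\qquad i(1-b_i)\to3 .
\end{equation}
Write $R_k(1-s^2)=s^kP_k(s)$. Then $P_0=1$, $P_1=s$ and
$P_{i+1}=(1+b_i)sP_i-b_iP_{i-1}$. For $s=\cos\psi$ this recurrence is obtained by
eliminating $Q_i$ from
\[
P_{i+1}=P_i\cos\psi-b_iQ_i\sin\psi,\qquad Q_{i+1}=P_i\sin\psi+b_iQ_i\cos\psi,
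\qquad Q_0=0 .
\]
Each step is a contraction followed by a rotation, so $|P_k|\le1$ on $[-1,1]$. For
$s=\cosh\eta$ with $\eta>0$, the corresponding system is
\begin{equation}\label{e-hyp}
P_{i+1}\pm Q_{i+1}=e^{\pm\eta}(P_i\pm b_iQ_i),\qquad Q_0=0 ,
\end{equation}
and by induction $0\le Q_k\le P_k$ and $1\le P_k\le P_k+Q_k\le e^{k\eta}$.

The next limit is the Bessel profile found by Su, Boyd and Cand\`es \cite{sbc}. We
need it for the schedule (\ref{e-sched}) and for complex arguments.

\begin{lemma}\label{l-bessel}
As $k\to\infty$, uniformly for $x$ in bounded subsets of the complex plane,
\[
R_k(x^2/k^2)\to u(x):=\frac{2J_1(x)}x
=1-\frac{x^2}8+\frac{x^4}{192}-\frac{x^6}{9216}+\cdots .
\]
\end{lemma}
\begin{proof}
Write $R_k(-\nu)=\sum_mA_{m,k}\nu^m$ and $D_{m,k}=A_{m,k}-A_{m,k-1}$. Then
$A_{0,k}=1$, and for $m\ge1$,
\[
D_{m,k+1}=b_kD_{m,k}+A_{m-1,k}+b_kD_{m-1,k}.
\]
All these numbers are nonnegative. Since $b_k=1-(3+o(1))/k$, induction on $m$ gives
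$D_{m,k}\sim A_{m-1}k^{2m-1}/(2m+2)$ and $A_{m,k}\sim A_mk^{2m}$, where $A_0=1$ and
$A_m=A_{m-1}/(2m(2m+2))$. So the Taylor coefficients converge to those of $u$. By
(\ref{e-hyp}) with $\sinh\eta=|x|/k$,
\[
|R_k(x^2/k^2)|\le R_k(-|x|^2/k^2)\le e^{|x|+|x|^2/2},
\]
and therefore the convergence is locally uniform.
\end{proof}

A run of $l$ steps has \emph{scaled length} $T=l\sqrt q$. We call it short, medium
or long according to the three cases in
\[
\Delta(T)=\begin{cases}0,&T\le1,\\ 0.18,&1<T<1.55,\\ 0.432,&T\ge1.55.\end{cases}
\]

\begin{lemma}\label{l-cost}
Let the first $k\le N$ steps of a restart rule consist of runs of scaled lengths
$T_1,\ldots,T_m$, the last one possibly unfinished, and let $T=k\sqrt q$. For all
small $q$,
\[
2\log(1/\rho)\,S_k\le\sqrt2\,T-\sum_i\Delta(T_i)+0.432+\mathcal O(\delta)(1+T),
\]
where the implied constant is absolute.
\end{lemma}
\begin{proof}
We attach a window of steps to each medium or long run. The window of a medium run
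is its first $\lfloor0.7/\sqrt q\rfloor$ steps. The window of a long run is its first
$\lfloor1.25/\sqrt q\rfloor$ steps, together with the $\lfloor0.3/\sqrt q\rfloor$ steps
before it. At most one long run starts too early for this, and it gets no window.
Each window ends at least $\lfloor0.3/\sqrt q\rfloor$ steps before its run does, so
the windows are disjoint.

Release the mode (\ref{e-mode}), with $\lambda=q$, at the start of a window. It stays
positive in the window, by (\ref{e-fall}) applied before and after the start of the
run. By (\ref{e-fall}) and Lemma \ref{l-bessel}, its value at the end of the window
is, up to $o(1)$ as $q\to0$, at least
\[
\begin{array}{ll}
u(0.7)>0.9387>1.4\,e^{-0.4}=0.9384\ldots&\mbox{for a medium run,}\\[2pt]
0.955\,u(1.25)>0.7802>1.88\,e^{-0.88}=0.7797\ldots&\mbox{for a long run.}
\end{array}
\]
Here the lower bounds on $u$ are partial sums of its alternating series. By Lemma
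\ref{l-window}, the quantity $2\delta S$ grows by at most $0.8+2\delta$ in a medium
window, and by at most $1.76+2\delta$ in a long one. Now
\[
0.8<0.7\sqrt2-0.18,\qquad 1.76<1.55\sqrt2-0.432 .
\]
So in the window of the $i$th run, $2\delta S$ grows by at most $\sqrt2$ times the
scaled length of the window, minus $\Delta(T_i)$, plus $\mathcal O(\delta)$.

There are at most $T$ windows, and they leave at most $T+1$ intervals uncovered. On
these we use (\ref{e-speed}) with $\alpha=1$. Adding the bounds, and using
$\log(1/\rho)=\delta(1+\mathcal O(\delta))$, gives the claim.
\end{proof}

\subsection{Long runs on a quadratic}\label{s-quad}
A well-timed restart can almost remove one mode of a quadratic, but it cannot
remove a band of modes. Let $\sigma$ be the uniform probability measure on
$[1,1.6]$. We measure the average progress made by one run on the eigenvalues
$q\omega^2$, and its limit, by
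\[
\Phi_q(k)=-2\int\log|R_k(q\omega^2)|\,d\sigma(\omega),\qquad
\Phi(T)=-2\int\log|u(\omega T)|\,d\sigma(\omega).
\]

\begin{lemma}\label{l-phi}
For all $T>0$ we have $\Phi(T)\le10\Delta(T)+0.484\,T$.
\end{lemma}
\begin{proof}
We have $u(x)=\prod_m(1-x^2/j_m^2)$, where $j_m>3.8$ are the positive zeros of
$J_1$. So on $(0,3.8]$ the function $u$ decreases and $-x^{-2}\log u(x)$ increases.
The series gives $u(1.6)>0.712$ and $u(2.5)>0.395$. Hence
$-2\log u(x)\le0.27x^2$ for $x\le1.6$. Since $\int\omega^2d\sigma=1.72$, we get
$\Phi(T)\le0.465\,T$ for $T\le1$. For $1<T<1.55$ we get
$\Phi(T)\le-2\log0.395<1.86$, which is also enough.

For $T\ge1.55$ we use the modulus and phase of $J_1$
\cite[\S\S13.74--13.75]{watson}, \cite[\S10.18]{dlmf}. For $x>0$,
\[
J_1(x)=\sqrt{\frac{2M(x)}{\pi x}}\,\cos\vartheta(x),\qquad
\vartheta'(x)=\frac1{M(x)},\qquad 1\le M(x)\le1+\frac3{8x^2},
\]
where $M(x)=(\pi x/2)(J_1(x)^2+Y_1(x)^2)$ is decreasing. With
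$g(t)=-\log|2\cos t|$ it follows that
\[
-2\log|u(x)|\le\log(\pi/2)+3\log x+2g(\vartheta(x)).
\]
The function $g$ has period $\pi$ and mean zero, and within $[0,\pi]$ it is positive
exactly on $(\pi/3,2\pi/3)$. So its integral over any interval is at most
$\int_{\pi/3}^{2\pi/3}g=1.0149\ldots$. By the second mean value theorem,
\[
\int_T^{1.6T}g(\vartheta(x))\,dx=\int_T^{1.6T}M(x)\,g(\vartheta(x))\,\vartheta'(x)\,dx
\le1.015\,M(T).
\]
Since $\log(\pi/2)+3\int\log\omega\,d\sigma=1.2116\ldots$, we obtain
\[
\Phi(T)\le\Psi(T):=3\log T+1.212+\frac{3.384}T+\frac{1.27}{T^3}.
\]
The polynomial $T^5\Psi''(T)=-3T^3+6.768\,T^2+15.24$ has one positive root $T_0$, and
$2<T_0<3$. On $[T_0,\infty)$ the function $\Psi$ is concave, so it lies below its
tangent at $4.6$. As $\Psi(4.6)=6.5388\ldots$ and $\Psi'(4.6)=0.4837\ldots$, this
tangent lies below $4.32+0.484\,T$ for $T>0$. On $[1.55,T_0]$ the function $\Psi$ is
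convex, so it remains to check the left endpoint. There
$\Psi(1.55)<5.06<4.32+0.484\times1.55$.
\end{proof}

\begin{lemma}\label{l-phiq}
For all small $q$, and all $k\ge1$, we have $\Phi_q(k)\le10\Delta(T)+0.485\,T$, where
$T=k\sqrt q$.
\end{lemma}
\begin{proof}
If $T\le0.05$, then (\ref{e-fall}) gives
$\Phi_q(k)\le-2\log(1-2.56\,T^2)\le0.485\,T$.

Next let $T\ge2$, and put $\eta=\sqrt q$ and $i_0=\lceil1/\eta\rceil$. By (\ref{e-b}),
$b_i\ge(i/(i+1))^5$ for $i\ge i_0$ when $q$ is small. So (\ref{e-hyp}) gives
\[
2P_k(\cosh\eta)\ge e^{(k-i_0)\eta}\prod_{i=i_0}^{k-1}b_i\ge e^{k\eta-2}\,T^{-5}.
\]
The function $H(v)=v^kP_k((v+1/v)/2)$ is a polynomial, so $\log|H|$ is subharmonic.
Poisson's inequality at $v=e^{-\eta}$ gives
\[
\int_{-\pi}^{\pi}\bigl(-\log|P_k(\cos\psi)|\bigr)
\frac{\sinh\eta}{2\pi(\cosh\eta-\cos\psi)}\,d\psi\le-\log H(e^{-\eta})\le3+5\log T .
\]
The integrand is nonnegative, so we may restrict the integral to the points
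$\psi=\arcsin(\eta\omega)$ with $1\le\omega\le1.6$. There the Poisson measure is
$(1+o(1))\,d\omega/(\pi(1+\omega^2))$, which is at least $d\sigma/20$. Since
$R_k(q\omega^2)^2=(1-q\omega^2)^kP_k(\cos\psi)^2$, we find
\[
\Phi_q(k)\le40(3+5\log T)+3\sqrt q\,T .
\]
For small $q$ this is at most $0.485\,T$ whenever $T\ge\bar T$, where $\bar T$ is an
absolute constant.

Finally let $0.05\le T\le\bar T$, so that $k\to\infty$ as $q\to0$. By Lemma
\ref{l-bessel} and Hurwitz's theorem on the convergence of zeros,
$\log|R_k(x^2/k^2)|\to\log|u(x)|$ in $L^1[0,1.6\bar T]$. Hence
$\Phi_q(k)-\Phi(T)\to0$ uniformly in this range, and Lemma \ref{l-phi} finishes the
proof.
\end{proof}

\subsection{Convergence under any restart rule}\label{s-comb}
We can now prove Theorem \ref{t-res}. Consider the distribution of
$\lambda=q\omega^2$ under $\sigma$, and its Gaussian quadrature with $N+1$ nodes. The
nodes $\lambda_j$ lie in $[q,2.56q]\subset[q,1]$, the weights $\sigma_j$ are positive,
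and the rule is exact up to degree $2N+1$. We minimize
\[
f(x)+\frac12\sum_{j=1}^{N+1}\lambda_j\xi_j^2
\]
over $(x,\xi)$, where $f$ is the staircase. This function is in $\mathcal F_{q,1}$.
We start from $x=0$ and $\xi_j=\sqrt{\sigma_j}\,\|w\|$, so that the two blocks have
equal initial errors.

Fix any restart times and any $k\le N$, and put $T=k\sqrt q$. Let $k_1,\ldots,k_m$ be
the lengths of the runs in the first $k$ steps, and $T_i=k_i\sqrt q$. Once the restart
times are fixed, the blocks evolve independently. Let $e_1$ and $e_2$ be their
squared errors at step $k$, divided by $\|w\|^2$. By (\ref{e-tail}) and Lemma
\ref{l-cost},
\[
\log(2e_1)\ge-\sqrt2\,T+\sum_i\Delta(T_i)-0.432-\mathcal O(\delta)(1+T).
\]
By the exactness of the quadrature, Jensen's inequality and Lemma \ref{l-phiq},
\[
\log e_2=\log\int\prod_iR_{k_i}(q\omega^2)^2\,d\sigma(\omega)
\ge-\sum_i\Phi_q(k_i)\ge-10\sum_i\Delta(T_i)-0.485\,T .
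\]
The terms that depend on the restart times cancel in the geometric mean with
weights $10/11$ and $1/11$. So the relative squared error of the whole iterate is
\[
\frac{e_1+e_2}2\ge\frac12\,e_1^{10/11}e_2^{1/11}\ge
\frac14\exp\left(-\frac{10\sqrt2+0.485}{11}\,T-0.4-\mathcal O(\delta)(1+T)\right).
\]
Since $(10\sqrt2+0.485)/11=1.3297\ldots$, this is at least $\frac18e^{-1.33T}$ for all
small $q$. None of the conditions on $q$ involves $N$ or the restart times, so
Theorem \ref{t-res} follows.

\subsection{Convergence with constant momentum}\label{s-const}
It remains to prove Proposition \ref{p-const}. As in \cite{dsz,mtb}, we use a
Lyapunov function whose quadratic part need not be positive. Assume that $x^\star=0$
and $f^\star=0$. Put $s=c\sqrt q$, $r=1-s$ and $\nu=s(\beta-r^2)/(2r)$, and let
\[
U_k=f(x^k)+\frac12\|x^k-rx^{k-1}\|^2,\qquad V_k=U_k-\nu\|x^{k-1}\|^2 .
\]
Smoothness and convexity give, for every $z$,
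\[
f(x^{k+1})+\frac12\|x^{k+1}-z\|^2\le f(z)+\frac12\|y^k-z\|^2 .
\]
Take $z=rx^k$. By strong convexity, $f(z)\le rf(x^k)-(qrs/2)\|x^k\|^2$. With
$v=x^k-x^{k-1}$ we have $y^k-z=sx^k+\beta v$ and $x^k-rx^{k-1}=sx^k+rv$. On expanding
the squares, the terms in $v^Tx^k$ cancel by the choice of $\nu$, and we are left with
\[
V_{k+1}-rV_k\le\frac12\left(\beta^2+s\beta-r^2\right)\|v\|^2
+\frac s{2r}\left(s(r-\beta)-qr^2\right)\|x^k\|^2 .
\]
The two expressions in parentheses equal $(3c-2\gamma)\sqrt q+\mathcal O(q)$ and
$(c(\gamma-c)-1)q+\mathcal O(q^{3/2})$. Both are negative for small $q$, so
$V_k\le r^kV_0$.

Finally, $2\nu=c(2c-\gamma)q+\mathcal O(q^{3/2})$, while
\[
U_k\ge\frac q2\|x^k\|^2+\frac12\|x^k-rx^{k-1}\|^2\ge\frac{qr^2}{2(1+q)}\|x^{k-1}\|^2 .
\]
Since $c(2c-\gamma)<1$, there is an $\varepsilon>0$ such that
$V_k\ge\varepsilon U_k\ge\varepsilon f(x^k)$ for all small $q$. Also
$V_0\le f(x^0)+\mathcal O(q)\|x^0\|^2=\mathcal O(f(x^0))$. This proves the
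proposition.

\section{Summary}
With momentum in $[0,1]$ and step sizes at most $1/L$, the best worst-case exponent
of an accelerated gradient scheme is $\sqrt2$. A constant momentum attains it, so
adaptive rules can remove the need to know $\mu$ but cannot improve the exponent.
Restarting the usual schedule, with step size $1/L$, gives at most $1.33$ whatever
test is used. This is below the $4/3$ guaranteed by the classical constant momentum.

These statements concern the worst case, for large $\kappa$ and in a dimension that
grows with the number of steps. They leave room for the gains from restarting that
\cite{oc} observed on locally well-conditioned problems. The exact exponent of the
best restart rule remains open.

\begin{thebibliography}{99}
\bibitem{bao24} C.~Bao, L.~Chen, J.~Li, and Z.~Shen. Accelerated gradient methods
with gradient restart: global linear convergence. arXiv:2401.07672, 2024.
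\bibitem{bao26} C.~Bao, L.~Chen, J.~Li, and D.~Sun. On the nonoccurrence of gradient
restart in Nesterov accelerated gradient method. arXiv:2610.26546, 2026.
\bibitem{dsz} P.~Dobson, J.~M. Sanz-Serna, and K.~C. Zygalakis. On the connections
between optimization algorithms, Lyapunov functions, and differential equations:
theory and insights. {\em SIAM J. Optim.}, 35, 2025.
\bibitem{dt} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly
convex minimization. {\em J. Complexity}, 68, 2022.
\bibitem{fq} O.~Fercoq and Z.~Qu. Adaptive restart of accelerated gradient methods
under local quadratic growth condition. {\em IMA J. Numer. Anal.},
39(4):2069--2095, 2019.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for
large-scale smooth convex optimization. {\em J. Complexity}, 31(1):1--14, 2015.
\bibitem{mtb} C.~Moucer, A.~Taylor, and F.~Bach. A systematic approach to Lyapunov
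analyses of continuous-time models in convex optimization. {\em SIAM J. Optim.},
33, 2023.
\bibitem{mpv} W.~M. Moursi, V.~Pavlovic, and S.~A. Vavasis. Accelerated gradient
descent: a guaranteed bound for a heuristic restart strategy. arXiv:2310.07674, 2023.
\bibitem{ny} A.~Nemirovski and D.~Yudin. {\em Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{nes83} Y.~Nesterov. A method of solving a convex programming problem with
convergence rate $O(1/k^2)$. {\em Soviet Math. Dokl.}, 27:372--376, 1983.
\bibitem{nesbook} Y.~Nesterov. {\em Introductory Lectures on Convex Optimization}.
Kluwer, 2004.
\bibitem{nes13} Y.~Nesterov. Gradient methods for minimizing composite functions.
{\em Math. Program.}, 140:125--161, 2013.
\bibitem{oc} B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient
schemes. {\em Found. Comput. Math.}, 15(3):715--732, 2015. arXiv:1204.3982.
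\bibitem{dlmf} F.~W.~J. Olver et al., editors. {\em NIST Handbook of Mathematical
Functions}. Cambridge University Press, 2010.
\bibitem{pvt} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of
heavy-ball discretizations. arXiv:2611.13584, 2026.
\bibitem{ps} S.~Pokutta and B.~Stellato. The exact worst-case asymptotic rate of
Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.
\bibitem{safavi} S.~Safavi, B.~Joshi, G.~Fran\c{c}a, and J.~Bento. An explicit
convergence rate for Nesterov's method from SDP. In {\em IEEE Int. Symp. Information
Theory}, 2018.
\bibitem{sbc} W.~Su, S.~Boyd, and E.~Cand\`es. A differential equation for modeling
Nesterov's accelerated gradient method: theory and insights. {\em J. Mach. Learn.
Res.}, 17(153):1--43, 2016.
\bibitem{tmm} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch. The fastest known globally
convergent first-order method for minimizing strongly convex functions. {\em IEEE
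Control Syst. Lett.}, 2(1):49--54, 2018.
\bibitem{watson} G.~N. Watson. {\em A Treatise on the Theory of Bessel Functions}.
Cambridge University Press, second edition, 1944.
\end{thebibliography}
\end{document}
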